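# Sharp Size Exponents for Reduced Linear Complementarity Problems over Multiple Second Order Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Yang, Shen, and Li solve the linear complementarity problem over one second order cone through a rational function $h(s)$, which they match to order $\ell$ by a model of size $\ell$. We determine how far this reduction can be carried to a fixed number $m\ge2$ of cones, where the Krylov subspace has dimension of order $\ell^m$. For positive definite, possibly nonsymmetric, problems with bounded conditioning and a uniform nondegeneracy margin, we obtain positive definite reduced problems of size $O(\ell^{m/2})$, independently of the original dimension. This exponent is optimal. Without such bounds the answer changes. We construct positive definite problems for which every positive definite reduced problem has size $\Omega(\ell^m)$, although size $O(\ell^{m/2})$ suffices when definiteness is not required. The same construction gives Carathéodory–Fejér data of order $\ell$ on the $m$-dimensional polydisc whose rational solutions all have degree $\Omega(\ell^m)$.

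**Key words.** Second order cone, linear complementarity problem, Krylov subspace, model reduction, lower bound, Carathéodory–Fejér problem

**AMS subject classifications.** 90C33, 65F99, 41A21, 47A57

## 1 Introduction

Let $M\in\mathbb R^{n\times n}$, $\boldsymbol q\in\mathbb R^n$, and $\mathbb K=\mathbb K^{n_1}\times\dots\times\mathbb K^{n_m}$, where $\mathbb K^k=\{(t,\boldsymbol u)\in\mathbb R\times\mathbb R^{k-1}:\|\boldsymbol u\|\le t\}$. The *second order cone linear complementarity problem* (SOCLCP) asks for $\boldsymbol x$ with
$$\boldsymbol x\in\mathbb K,\qquad M\boldsymbol x+\boldsymbol q\in\mathbb K,\qquad \boldsymbol x^\top(M\boldsymbol x+\boldsymbol q)=0.\tag{1.1}$$
We call the problem *positive definite* if $M+M^\top\succ0$ and *monotone* if $M+M^\top\succeq0$. A positive definite $M$ has the globally uniquely solvable (GUS) property: (1.1) has exactly one solution for each $\boldsymbol q$ [4].

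Put $J_k=\operatorname{diag}(1,-I_{k-1})$. For $\boldsymbol s=(s_1,\dots,s_m)$, let $J(\boldsymbol s)=\operatorname{diag}(s_1J_{n_1},\dots,s_mJ_{n_m})$ and
$$M_{\boldsymbol s}=M-J(\boldsymbol s),\qquad \boldsymbol x(\boldsymbol s)=-M_{\boldsymbol s}^{-1}\boldsymbol q,\qquad h_i(\boldsymbol s)=\boldsymbol x_i(\boldsymbol s)^\top J_{n_i}\boldsymbol x_i(\boldsymbol s),$$
where $\boldsymbol x_i$ is the $i$th block of $\boldsymbol x$. If $\boldsymbol s\ge0$ is a zero of $\boldsymbol h=(h_1,\dots,h_m)$ and each block of $\boldsymbol x(\boldsymbol s)$ has a positive first entry, then $\boldsymbol x(\boldsymbol s)$ solves (1.1).

For $m=1$, Zhang, Yang, Shen, and Li [9, Theorems 6.1 and 6.2] showed that $\ell$ Arnoldi steps reproduce $\ell$ Taylor coefficients of $h$. Under a sign condition, their approximant belongs to an SOCLCP of size $\ell$. They proposed adapting the technique to several cones. We ask how small the reduced problem can then be, however it is computed.

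**Definition 1.1.** Let $\boldsymbol s_0>0$ with $M_{\boldsymbol s_0}$ nonsingular. A *reduction of order $\ell$* is an SOCLCP with data $(\widehat M,\hat{\boldsymbol q})$ over $\mathbb K^{r_1}\times\dots\times\mathbb K^{r_m}$ such that $\widehat M_{\boldsymbol s_0}$ is nonsingular and
$$\hat{\boldsymbol h}(\boldsymbol s)=\boldsymbol h(\boldsymbol s)+O(\|\boldsymbol s-\boldsymbol s_0\|^\ell).$$
Its *size* is $r=\sum r_i$.

For fixed $m\ge2$ and $\ell\to\infty$, we prove the following.

| Original problem | Reduction | Least size in the worst case | Theorems |
|---|---|---|---|
| $\kappa$-regular, with $\kappa\ge3\sqrt m$ fixed | positive definite | $\Theta(\ell^{m/2})$ | 4.1, 4.3 |
| positive definite | unrestricted | $\Theta(\ell^{m/2})$ | 4.2, 4.3 |
| positive definite | positive definite, or monotone | $\Theta(\ell^m)$ | 3.1, 5.1 |

Regularity (Definition 4.1) bounds the conditioning and requires every cone to respond to the data. In particular, regular problems with two cones have uniquely solvable reductions of linear size, whereas their Krylov subspaces can have quadratic dimension.

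The upper bound $O(\ell^m)$ is the usual one for multiparameter moment matching [1, 3]. The exponent $m/2$ appears in the work of Boralevi, van Doornmalen, Draisma, Hochstenbach, and Plestenjak [2] on determinantal representations of polynomials, and we borrow their splitting of monomials into two factors. Their matrices obey no positivity constraint. Here we must keep positive definiteness, and each auxiliary unknown also contributes its square to $\hat{\boldsymbol h}$.

A matrix of size $r$ has $r^2$ entries, so counting parameters cannot give the lower bound $\Omega(\ell^m)$. Our proof forces the reduced function along many analytic discs and then counts a phase. Forcing an interpolant on discs is a known device for the Nevanlinna–Pick problem; see Scheinker [7]. The contractive realizations we use are also standard, and Knese [6] studies their minimal size for a given inner function. We know of no earlier bound of order $\ell^m$ on the degree of all rational solutions of a Carathéodory–Fejér problem.

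Section 2 collects preliminaries, and section 3 treats projection. Section 4 establishes the exponent $m/2$, and section 5 the exponent $m$. Section 6 concludes.

**Notation.** Norms without subscripts are Euclidean or spectral. The transpose $^\top$ never conjugates. The open unit disc and the unit circle are $\mathbb D$ and $\mathbb T$. Multi-indices have nonnegative integer entries.

## 2 Basic properties of SOCLCP

Scaling the $i$th block row and column of $M$, and the $i$th block of $\boldsymbol q$, by $s_{0,i}^{-1/2}$ preserves definiteness and only rescales $s_i$ and $h_i$. We therefore assume from now on that $\boldsymbol s_0=\boldsymbol 1=(1,\dots,1)$ and that $M_{\boldsymbol 1}$ is nonsingular. We use the variables
$$z_i=\frac{1-s_i}{1+s_i},$$
and write $X\equiv Y$ if the Taylor coefficients of $X$ and $Y$ at $\boldsymbol z=0$ agree in all degrees below $\ell$.

Reorder $\boldsymbol x$ as $(\boldsymbol t,\boldsymbol u)$, where $\boldsymbol t\in\mathbb R^m$ contains the first entries of the blocks. We call the entries of $\boldsymbol u$ *tail coordinates*. Partition
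$$M=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&B\end{bmatrix},\qquad \boldsymbol q=\begin{bmatrix}\boldsymbol q_t\\\boldsymbol q_u\end{bmatrix}.$$
Let $P_i$ project onto the tail coordinates of cone $i$, and set $D(\boldsymbol s)=\sum s_iP_i$ and $Z=\sum z_iP_i$. We use these symbols in any space whose coordinates have been assigned to the cones. Note that $D(\boldsymbol s)(I+Z)=I-Z$.

**Lemma 2.1.** *Let $T$ be real with $\|T\|\le\rho<1$, and let $B_T=(I+T)^{-1}(I-T)$.*

*(i) $\boldsymbol v^\top B_T\boldsymbol v\ge\frac14(1-\rho^2)\|\boldsymbol v\|^2$ for all real $\boldsymbol v$.*

*(ii) The solution of $(B_T+D(\boldsymbol s))\boldsymbol v=2(I+T)^{-1}\boldsymbol b$ is $\boldsymbol v=(I+Z)\boldsymbol a$, where $\boldsymbol a=(I-TZ)^{-1}\boldsymbol b$. Moreover, $Z\boldsymbol a=(I+T)^{-1}(\boldsymbol v-\boldsymbol b)$.*

*Conversely, if $\|B\|\le\kappa$ and $B+B^\top\succeq2\kappa^{-1}I$, then $B=B_T$ with $\|T\|^2\le1-4\kappa^{-1}(1+\kappa)^{-2}$.*

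*Proof.* For $\boldsymbol v=(I+T)\boldsymbol y$ we have $\boldsymbol v^\top B_T\boldsymbol v=\|\boldsymbol y\|^2-\|T\boldsymbol y\|^2$, which gives (i). Part (ii) follows from $(B_T+D(\boldsymbol s))(I+Z)=2(I+T)^{-1}(I-TZ)$. For the converse, take $T=(I-B)(I+B)^{-1}$ and use $\|(I-B)\boldsymbol y\|^2=\|(I+B)\boldsymbol y\|^2-4\boldsymbol y^\top B\boldsymbol y$. □

Suppose $M$ is positive definite, with $B=B_T$. Let $Q$ be an orthonormal basis matrix of the range of $[M_{21},\boldsymbol q_u]$. It has $d\le m+1$ columns. If $d=0$, deleting all tail coordinates leaves $\boldsymbol h$ unchanged, so we assume $d\ge1$. Define
$$K=(B+I)+(B-I)Z=(B+I)(I-TZ),\qquad A=-K^{-1}Q,$$
$$\Sigma=M_{12}(I+Z)A,\qquad G_i=A^\top P_iA.$$
With $\boldsymbol w=Q^\top(M_{21}\boldsymbol t+\boldsymbol q_u)$, the tail rows of $M_{\boldsymbol s}\boldsymbol x+\boldsymbol q=0$ give $\boldsymbol u=(I+Z)A\boldsymbol w$. Hence
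$$(M_{11}-\operatorname{diag}\boldsymbol s)\boldsymbol t+\boldsymbol q_t+\Sigma\boldsymbol w=0,\qquad h_i=t_i^2-(1+z_i)^2\boldsymbol w^\top G_i\boldsymbol w.\tag{2.1}$$

**Lemma 2.2.** *Suppose that eliminating the tail coordinates of a second positive definite problem gives (2.1), with only $\Sigma$ and $G_i$ replaced by $\widehat\Sigma\equiv\Sigma$ and $\widehat G_i\equiv G_i$. Then that problem is a reduction of order $\ell$.*

*Proof.* The two systems for $\boldsymbol t$ coincide at $\boldsymbol z=0$, and their matrix is a Schur complement of both $M_{\boldsymbol 1}$ and $\widehat M_{\boldsymbol 1}$. Thus $\widehat M_{\boldsymbol 1}$ is nonsingular and $\hat{\boldsymbol t}\equiv\boldsymbol t$. It follows that $\hat{\boldsymbol h}\equiv\boldsymbol h$. □

## 3 Reduce $\boldsymbol h(\boldsymbol s)$ via projection

For $k\ge1$, let $Y_i$ be an orthonormal basis matrix for the $i$th blocks of all columns of the Taylor coefficients of $A$ of degree below $k$. Put $Y=\operatorname{diag}(Y_1,\dots,Y_m)$ and compress $(M,\boldsymbol q)$ by $\operatorname{diag}(I_m,Y)$. We mark the resulting *projected problem* by a superscript $0$. It has the form (2.1), with
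$$K^0=Y^\top KY,\quad A^0=-(K^0)^{-1}Y^\top Q,\quad \Sigma^0=M_{12}(I+Z)YA^0,\quad G_i^0=(YA^0)^\top P_iYA^0.$$
Since $A=YY^\top A+O(\|\boldsymbol z\|^k)$, we have $K^0Y^\top A=-Y^\top Q+O(\|\boldsymbol z\|^k)$. Therefore
$$YA^0=A+O(\|\boldsymbol z\|^k).\tag{3.1}$$
Taking $k=\ell$ and applying Lemma 2.2 proves the following version of the standard moment matching bound.

**Theorem 3.1.** *Every positive definite problem has a positive definite reduction of order $\ell$ and size at most $m+m(m+1)\binom{\ell-1+m}{m}$.*

## 4 Reduce $\boldsymbol h(\boldsymbol s)$ below the Krylov dimension

We shall project with a value of $k$ that does not depend on $\ell$, and then correct the error by weakly coupled extra coordinates.

### 4.1 Regular problems

**Definition 4.1.** A problem is *$\kappa$-regular* if $\|M\|\le\kappa$, $M+M^\top\succeq2\kappa^{-1}I$, and
$$\|P_iA(\boldsymbol z)\boldsymbol y\|\ge\kappa^{-1}\|\boldsymbol y\|\qquad(\boldsymbol y\in\mathbb C^d,\ \boldsymbol z\in\overline{\mathbb D}^m,\ 1\le i\le m).\tag{4.1}$$

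**Remark 4.1.** If all $n_i\ge2m+2$, almost every positive definite problem is $\kappa$-regular for some $\kappa$. Indeed, fix $B$. For each $\boldsymbol z$ with $K$ nonsingular, the complex matrices $[M_{21},\boldsymbol q_u]$ for which $P_iK^{-1}[M_{21},\boldsymbol q_u]$ loses column rank have codimension $n_i-1-m>m$. Their union over $\boldsymbol z$ thus lies in a proper algebraic set.

For $R>1$ and a matrix power series $X=\sum X_\alpha\boldsymbol z^\alpha$, put
$$\|X\|_W=\sum_\alpha W(\alpha)\|X_\alpha\|,\qquad W(\alpha)=R^{|\alpha|}\prod_i(1+\alpha_i)^2.$$
This norm is submultiplicative and does not increase under truncation.

**Lemma 4.1.** *There are $R>1$ and $C$, depending only on $m$ and $\kappa$, such that the following hold for all $\kappa$-regular problems.*

*(i) $\|A\|_W$, $\|A^0\|_W$ and $\|(K^0)^{-1}\|_W$ are at most $C$. As $k\to\infty$, $\|A-YA^0\|_W\to0$ uniformly over these problems.*

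*(ii) There are real matrix series $L_i$ with $L_iP_iA=I_d$ and $\|L_i\|_W\le C$.*

*Proof.* The converse in Lemma 2.1 applies to $B$ and $Y^\top BY$. So $K^{-1}$ and $(K^0)^{-1}$ are uniformly bounded on a polydisc of some radius $R_1>1$. By Cauchy's estimates, we can fix $R\in(1,R_1)$ such that (4.1) holds with constant $(2\kappa)^{-1}$ on the closed polydisc of radius $R$. The same estimates and (3.1) give (i).

Suppose (ii) fails. Then there is a sequence $X^{(j)}$ of series of the form $P_iA$ such that $X^{(j)}$ has no left inverse of norm at most $j$. List the columns of the Taylor coefficients in a fixed order. After padding with zero rows and multiplying by an orthogonal matrix, we may assume that the $e$th column in the list is supported on the first $e$ rows, for every $e$. Cauchy's estimates and a diagonal argument give a subsequence converging in $\|\cdot\|_W$ to a series $X$ with square summable columns.

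The limit obeys the same lower bound. Hence some finite set of its rows has full column rank throughout the closed polydisc of radius $R$. This polydisc is the maximal ideal space of the Banach algebra of complex scalar series of finite norm. By Gelfand's theorem, the $d\times d$ minors of those rows generate the unit ideal. Cramer's rule now gives $L$ of finite norm with $LX=I$, and we may replace its coefficients by their real parts. Along the subsequence, $(LX^{(j)})^{-1}L$ is eventually a uniformly bounded left inverse of $X^{(j)}$, a contradiction. □

### 4.2 Realize a polynomial with few coordinates

A block matrix $N=[N_{jk}]_{j,k=1,2}$, with the coordinates of $N_{22}$ assigned to the cones, *realizes* the function
$$N_{11}+N_{12}Z(I-N_{22}Z)^{-1}N_{21}.\tag{4.2}$$

**Lemma 4.2.** *Let $m\ge2$ and $R>1$. There are $\varepsilon_1>0$, $\rho<1$ and $C$, depending only on $m$ and $R$, with the following property. Every real $e\times d$ matrix polynomial $\Pi$ of degree below $\ell$ with $\|\Pi\|_W\le\varepsilon_1$ is realized by a real matrix $N$, depending affinely on $\Pi$, such that*

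*(i) $\|N\|\le\rho$, and $N_{22}$ has size at most $3(d+e)\ell^{m/2}$;*

*(ii) $\|H_i(\Pi)\|_W\le C$, where $H_i(\Pi)=F^\top P_iF$ and $F=(I-N_{22}Z)^{-1}N_{21}$.*

*Proof.* Let $\mu=\lfloor m/2\rfloor$. Start with the sets $U$ and $V$ of multi-indices with entries below $\ell$ supported on $\{1,\dots,\mu\}$ and $\{\mu+1,\dots,2\mu\}$, respectively. If $m$ is odd, enlarge them as follows. In $U$, allow any last entry below $\lceil\sqrt\ell\rceil$. In $V$, allow any last entry below $\ell$ that is a multiple of $\lceil\sqrt\ell\rceil$, and add all $j\boldsymbol e_m$ with $j<\ell$. Then $|U|,|V|\le3\ell^{m/2}$. For each $|\alpha|<\ell$ we can fix a splitting $\alpha=\beta+\gamma$ with $\beta\in U$ and $\gamma\in V$.

For $\beta\ne0$, let $c(\beta)$ be its first nonzero position, and call $\beta'=\beta-\boldsymbol e_{c(\beta)}$ its parent. This makes $U$ and $V$ two separate trees rooted at $0$. With $\sigma(\beta)$ the number of nonzero entries and $\varepsilon_0\in(0,1)$ small, put
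$$a_\beta=\varepsilon_0^{\sigma(\beta)}/W(\beta),\qquad b_\gamma=\varepsilon_0^{\sigma(\gamma)}R^{-|\gamma|}.$$

We describe $N$ as an acyclic network. Nodes of $U$ carry $d$ coordinates and nodes of $V$ carry $e$. The root of $U$ is the input, and the root of $V$ is the output. Every other node $\beta$ is assigned to cone $c(\beta)$, so it emits $z_{c(\beta)}$ times what it receives. The blocks of $N$ are the weights of the following edges:

- $\beta'\to\beta$ in $U$, with weight $(a_\beta/a_{\beta'})I_d$;
- $\gamma\to\gamma'$ in $V$, with weight $(b_\gamma/b_{\gamma'})I_e$;
- $\beta\to\gamma$ for each chosen splitting $\alpha=\beta+\gamma$, with weight $\Pi_\alpha/(a_\beta b_\gamma)$.

On input $I_d$, node $\beta\in U$ emits $a_\beta\boldsymbol z^\beta I_d$. Node $\gamma\in V$ receives $b_\gamma^{-1}\sum\Pi_\alpha\boldsymbol z^{\alpha-\gamma}$, summed over those $\alpha$ whose $V$-part is $\gamma$ or a descendant of $\gamma$. The output is therefore $\Pi$.

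The tree edges that preserve $\sigma$ form disjoint paths, and contribute at most $R^{-1}$ to $\|N\|$. The other tree edges contribute at most $\sqrt m\,\varepsilon_0$. The edges from $U$ to $V$ contribute at most $\varepsilon_0^{-2m}\|\Pi\|_W$. Choosing $\varepsilon_0$ and then $\varepsilon_1$ small proves (i).

The blocks of $F$ are the values received by the nonroot nodes. The contribution of $U$ to $\|H_i\|_W$ is at most
$$\sum_\beta\frac{W(2\beta)}{W(\beta)^2}\le\sum_\beta\prod_j\frac4{(1+\beta_j)^2}\le8^m.$$
The contribution of $V$ is at most
$$\varepsilon_0^{-2m}\sum_{\alpha,\tilde\alpha}\|\Pi_\alpha\|\|\Pi_{\tilde\alpha}\|\sum_{\gamma\le\alpha,\tilde\alpha}R^{2|\gamma|}W(\alpha+\tilde\alpha-2\gamma)\le4^m\varepsilon_0^{-2m}\|\Pi\|_W^2.$$
Here we used $(1+\min\{x,y\})(1+x+y)^2\le4(1+x)^2(1+y)^2$ in each coordinate. This proves (ii). □

To turn the network into rows of an SOCLCP, let $T=N_{22}$ and $\eta>0$. Introduce new tail coordinates $\boldsymbol v$ and an output $\boldsymbol y$ by
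$$(B_T+D(\boldsymbol s))\boldsymbol v-2\eta(I+T)^{-1}N_{21}\boldsymbol w=0,\tag{4.3}$$
$$\boldsymbol y=\eta N_{11}\boldsymbol w+N_{12}(I+T)^{-1}(\boldsymbol v-\eta N_{21}\boldsymbol w).$$
The coefficients in $\boldsymbol y$ do not depend on $\boldsymbol s$, so a multiple of $\boldsymbol y$ may be added to the other rows of an SOCLCP. By Lemma 2.1, equation (4.3) implies
$$\boldsymbol y=\eta\Pi(\boldsymbol z)\boldsymbol w,\qquad \boldsymbol v^\top P_i\boldsymbol v=\eta^2(1+z_i)^2\boldsymbol w^\top H_i(\Pi)\boldsymbol w.\tag{4.4}$$
Thus the output is linear in $\eta$, while the unwanted contribution to $h_i$ is quadratic.

### 4.3 The reduced SOCLCP

**Theorem 4.1.** *Let $m\ge2$. For every $\ell\ge1$, every $\kappa$-regular problem has a positive definite reduction of order $\ell$ and size at most $C(m,\kappa)\,\ell^{m/2}$. The norms of $\widehat M$ and $(\widehat M+\widehat M^\top)^{-1}$ are bounded in terms of $m$ and $\kappa$.*

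*Proof.* All implied constants depend only on $m$ and $\kappa$. Let $\eta>0$ be small. By Lemma 4.1, there is $k=k(m,\kappa,\eta)$ with $\|A-YA^0\|_W\le\eta^2$. Then $\|\Sigma-\Sigma^0\|_W$ and $\|G_i-G_i^0\|_W$ are $O(\eta^2)$. The series
$$L_i^0=(L_iP_iYA^0)^{-1}L_iP_iY$$
satisfy $L_i^0A^0=I$, $L_i^0P_i=L_i^0$ and $\|L_i^0\|_W=O(1)$.

Let $e$ be the size of the projected problem, and let $\Pi$ be as in Lemma 4.2. Append the rows (4.3) to the projected problem, and add $\delta\boldsymbol y$ to its $e$ old rows. The new matrix is
$$\widehat M=\operatorname{diag}(M^0,B_T)+O(\delta+\eta).$$
By Lemma 2.1(i), we can fix $\delta=\delta(m,\kappa)>0$ so that $\widehat M$ is positive definite, with the asserted bounds, for all such $\Pi$ and all $\eta\le\delta$.

It remains to choose $\Pi$. Let $X=(X_1,\dots,X_m)$ range over the real symmetric $d\times d$ matrix polynomials of degree below $\ell$ with $\|X_i\|_W\le\eta^{3/2}$. Put $E=\frac12\sum_i(L_i^0)^\top X_i$, and define the polynomial $\Pi=\Pi(X)$ by
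$$\delta\eta\,\Pi\equiv\begin{bmatrix}\Sigma-\Sigma^0-M_{12}(I+Z)YE\\-K^0E\end{bmatrix}.$$
Then $\|\Pi\|_W=O(\eta^{1/2})$, so Lemma 4.2 applies for small $\eta$.

By (4.4), the lower block of $\Pi$ changes $A^0$ into $A^0+E$ in degrees below $\ell$. The upper block then gives $\widehat\Sigma\equiv\Sigma$. Since $(A^0)^\top P_iE=X_i/2$, we also have
$$\widehat G_i\equiv G_i^0+X_i+E^\top P_iE+\eta^2H_i(\Pi(X)).$$
Hence $\widehat G_i\equiv G_i$ exactly when
$$X_i\equiv G_i-G_i^0-E^\top P_iE-\eta^2H_i(\Pi(X)).$$
The truncated right side is symmetric, continuous in $X$, and of norm $O(\eta^2)$. Fix $\eta=\eta(m,\kappa)$ so small that this norm is at most $\eta^{3/2}$. Brouwer's theorem provides a solution, and Lemma 2.2 shows that we have a reduction of order $\ell$.

Its size is at most $e+3(m+1+e)\ell^{m/2}$, and $e$ is bounded in terms of $m$ and $\kappa$. □

**Remark 4.2.** The approximation is also global. The series $\widehat\Sigma-\Sigma$ and $\widehat G_i-G_i$ have bounded $W$-norm and start in degree $\ell$. So the coefficients of (2.1) are reproduced with error $O(R^{-\ell})$ for all $\boldsymbol s\ge0$ at once. Accuracy $\varepsilon$ in these coefficients needs size only $O(\log^{m/2}(1/\varepsilon))$.

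If definiteness is not required, regularity is unnecessary.

**Theorem 4.2.** *For $m\ge2$, every problem with $M_{\boldsymbol 1}$ nonsingular has a reduction of order $\ell$ and size at most $2m+3(m+1)\ell^{m/2}$.*

*Proof.* Choose $c$ with $h_i(\boldsymbol 1)+c^2>0$ for all $i$. Start from the problem with one tail coordinate per cone, matrix $\operatorname{diag}(2I_m,I_m)$, and vector $(0,-2c\boldsymbol 1)$. Append (4.3) with $R=2$, $\boldsymbol w=1$ and an $m\times1$ polynomial $\Pi$, and add $(g/\eta)\boldsymbol y$ to the first $m$ rows. This gives
$$\hat h_i=\frac{g^2\Pi_i^2}{(2-s_i)^2}-(1+z_i)^2\bigl(c^2+\eta^2H_i(\Pi)\bigr).$$
At $\eta=0$, a truncated square root solves $\hat{\boldsymbol h}\equiv\boldsymbol h$, with $\|\Pi\|_W<\varepsilon_1$ if $g$ is large. The derivative with respect to $\Pi$ is invertible because all $\Pi_i(0)\ne0$. The implicit function theorem gives a solution with $\eta>0$. □

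### 4.4 Optimality of the exponent

**Theorem 4.3.** *For every $\ell$, there is a $3\sqrt m$-regular problem with symmetric $M$ for which every reduction of order $\ell$ has size $r$ with $r^2+r\ge\binom{\ell+m}{m}-1$.*

*Proof.* Take $M=\operatorname{diag}(2I_m,B)$ and $\boldsymbol q_t=0$, with $B$ symmetric and $\|B-I\|\le\frac12$. Then $\boldsymbol h=\nabla f$, where $f=\boldsymbol q_u^\top(B+D(\boldsymbol s))^{-1}\boldsymbol q_u$.

Consider the span of the Taylor polynomials of degree $\ell$ of all such $f$. By polarization, it contains those of the entries of $(B+D(\boldsymbol s))^{-1}$. For $\alpha\ne0$, take a path with $\alpha_i$ vertices in cone $i$, and let $B$ be $I$ minus $\varepsilon$ times its adjacency matrix. The corner entry of the inverse is
$$\varepsilon^{|\alpha|-1}\Bigl(\prod_i(1+s_i)^{-\alpha_i}+O(\varepsilon)\Bigr).$$
The span is closed, and the functions $(1+s_i)^{-1}$ are local coordinates. So the span and the constants together give all polynomials of degree at most $\ell$. Consequently, there are $L=\binom{\ell+m}{m}-1$ pairs $(B,\boldsymbol q_u)$ whose truncated functions $\boldsymbol h$ are linearly independent.

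Form their direct sum, with the vectors scaled by small factors $\sqrt{\lambda_j}$. Add the pair $(I_m,\boldsymbol 1)$, with one coordinate in each cone. This last pair makes the problem $3\sqrt m$-regular. As the $\lambda_j>0$ vary, the truncations of $\boldsymbol h$ fill an open subset of an $L$-dimensional affine space.

Problems of size at most $r$ form finitely many smooth families with at most $r^2+r$ parameters. They cannot cover this set if $r^2+r<L$. □

If we also include all the paths with $1\le|\alpha|\le\ell$, each driven at one end, the entries of $\boldsymbol x(\boldsymbol s)$ span all truncations. Its $\binom{\ell-1+m}{m}$ Taylor coefficients of degree below $\ell$ are then linearly independent. So the Krylov dimension is indeed of order $\ell^m$ within the class covered by Theorem 4.1.

## 5 Analyze $\boldsymbol h(\boldsymbol s)$ along curves

We now show that Theorem 3.1 has the best exponent for the whole positive definite class. Fix $m\ge2$ and an integer $p\ge1$. We study the scalar function
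$$\Phi(\boldsymbol z)=-\sum_is_ih_i(\boldsymbol s).$$

We use two classical facts about finite Blaschke products [5, 8]. The argument of one of degree $k\ge1$ increases strictly along $\mathbb T$, by $2\pi k$ in total. Also, by Schur's algorithm, a holomorphic function bounded by $1$ on $\mathbb D$ that shares its first $k+1$ Taylor coefficients with a Blaschke product of degree $k$ equals that product.

### 5.1 The example

**Lemma 5.1.** *There are $p^{m-1}$ curves $\boldsymbol\gamma_\nu:\overline{\mathbb D}\to\overline{\mathbb D}^m$, open arcs $\Gamma_\nu\subset\mathbb T$, and a scalar function $\phi$ realized by a real contraction, with $\phi(0)=0$, such that:*

*(i) the $i$th coordinate of $\boldsymbol\gamma_\nu$ is a Blaschke product of degree $3^{m-i}$ vanishing at $0$;*

*(ii) the sets $\boldsymbol\gamma_\nu(\Gamma_\nu)$ are traversed one after another by a path on which all $m$ arguments increase within $(0,\pi)$;*

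*(iii) $f_\nu=\phi\circ\boldsymbol\gamma_\nu$ is a Blaschke product of degree at most $(2p-1)3^m$, and equals $1$ at $p$ or more points of $\Gamma_\nu$.*

*Proof.* Given an open arc of the upper semicircle, choose $a\in\mathbb D$ close to its midpoint. Then
$$\psi(\zeta)=\zeta\,\frac{(\zeta-a)(\zeta-\bar a)}{(1-\bar a\zeta)(1-a\zeta)}$$
has real coefficients, and its argument gains more than $2\pi$ on the arc. We call $\psi$ *adapted* to the arc.

*The curves.* Let $\Omega=\{\omega:\omega^{2p}=-1\}$, and let $\Omega_+$ consist of its $p$ elements in the upper half-plane. We assign a point $\zeta_\nu$ of the open upper semicircle to each word $\nu$ over $\Omega_+$ of length at most $m-1$, starting with $\zeta_\emptyset=\mathrm i$.

Suppose the points for length $j\le m-2$ are chosen and distinct. Surround them by disjoint arcs $I_\nu$ of the upper semicircle, and let $\psi_\nu$ be adapted to $I_\nu$. For $\omega\in\Omega_+$, choose $\zeta_{\nu\omega}\in I_\nu$ with $\omega\psi_\nu(\zeta_{\nu\omega})=\zeta_\nu$. The new points are distinct, and their order refines that of the old ones.

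For a word $\nu=\omega_1\cdots\omega_{m-1}$ of full length, define $\boldsymbol\gamma_\nu(\zeta)$ by
$$z_m=\zeta,\qquad z_j=\omega_j\,\psi_{\omega_1\cdots\omega_{j-1}}(z_{j+1})\quad(j=m-1,\dots,1).$$
This gives (i). Moreover, $\boldsymbol\gamma_\nu(\zeta_\nu)=(\zeta_\emptyset,\zeta_{\omega_1},\dots,\zeta_\nu)$. When the words are ordered by $\arg\zeta_\nu$, these points are nondecreasing in every argument.

Working from the last word to the first, choose a short arc $\Gamma_\nu$ that starts strictly after $\zeta_\nu$. Take it so close to $\zeta_\nu$ that its image has arguments in $(0,\pi)$ and precedes the next image in every coordinate. This gives (ii).

*The function.* For words of full length, put $\phi_\nu=\psi_\nu(z_m)^p$, with $\psi_\nu$ adapted to $\Gamma_\nu$. For a word $\nu$ of length $j\le m-2$, write $x=z_{j+1}$ and $y=\psi_\nu(z_{j+2})$, set $\phi_{\nu\bar\omega}=\phi_{\nu\omega}$ for $\omega\in\Omega_+$, and define
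$$\phi_\nu=\frac1{(2p)^2}\sum_{\omega\in\Omega}\Bigl(\sum_{k=0}^{2p-1}\bar\omega^kx^ky^{2p-1-k}\Bigr)\phi_{\nu\omega}\Bigl(\sum_{k=0}^{2p-1}\omega^kx^{2p-1-k}y^k\Bigr).$$
The weights are homogenized Fejér kernels. Let $\phi=\phi_\emptyset$. It vanishes at $0$, and pairing $\omega$ with $\bar\omega$ shows that its coefficients are real.

With the unitary matrix $\mathcal F=[\omega^k/\sqrt{2p}]_{\omega,k}$ and the unit vector $\boldsymbol e=\boldsymbol 1/\sqrt{2p}$, we have
$$\phi_\nu=\boldsymbol e^\top\operatorname{diag}(x^ky^{2p-1-k})\,\mathcal F^*\operatorname{diag}(\phi_{\nu\omega})\,\mathcal F\operatorname{diag}(x^{2p-1-k}y^k)\,\boldsymbol e.$$
The functions (4.2) with $N$ a complex contraction include constant contractions and Blaschke factors in any one variable. They are closed under direct sums, and under products by series connection. Thus a complex contraction realizes $\phi$. Replacing $\mathbb C$ by $\mathbb R^2$ and keeping the real input and output gives a real one.

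On $x=\omega y$, orthogonality of the rows of $\mathcal F$ gives $\phi_\nu=(xy)^{2p-1}\phi_{\nu\omega}$. Hence, up to a unimodular constant,
$$f_\nu=\psi_\nu(\zeta)^p\prod_{j<m}z_j^{2(2p-1)},\qquad \boldsymbol z=\boldsymbol\gamma_\nu(\zeta).$$
Its degree is $3p+(2p-1)(3^m-3)\le(2p-1)3^m$, and its argument gains more than $2\pi p$ on $\Gamma_\nu$. This proves (iii). □

Write the real contraction realizing $\phi$ as $N=\begin{bmatrix}0&\boldsymbol c^\top\\\boldsymbol b&N_{22}\end{bmatrix}$, and put $T_0=N_{22}+\boldsymbol b\boldsymbol c^\top$. Since $N$ maps $(\boldsymbol c^\top\boldsymbol v,\boldsymbol v)$ to $(\boldsymbol c^\top\boldsymbol v,T_0\boldsymbol v)$, we have $\|T_0\|\le1$. For $0<\varepsilon<1$, let $T_\varepsilon=(1-\varepsilon)T_0$. Our example is
$$M=\operatorname{diag}(2I_m,B_{T_\varepsilon}),\qquad \boldsymbol q_t=0,\qquad \boldsymbol q_u=-2(I+T_\varepsilon)^{-1}\boldsymbol b.\tag{5.1}$$
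By Lemma 2.1, it is positive definite, and its function $\Phi$ is
$$\Phi_\varepsilon=\boldsymbol a_\varepsilon^\top(I-Z^2)\boldsymbol a_\varepsilon,\qquad \boldsymbol a_\varepsilon=(I-T_\varepsilon Z)^{-1}\boldsymbol b.$$
This formula also defines $\Phi_0$, and each Taylor coefficient is continuous at $\varepsilon=0$.

**Lemma 5.2.** $\Phi_0\circ\boldsymbol\gamma_\nu=(1+f_\nu)/(1-f_\nu)$.

*Proof.* Let $y=\boldsymbol c^\top Z\boldsymbol a_0$. The matrix $N$ maps $\boldsymbol v=(1+y,Z\boldsymbol a_0)$ to $(y,\boldsymbol a_0)$, so $y=\phi\cdot(1+y)$. On $\boldsymbol\gamma_\nu(\mathbb T)$, apart from finitely many poles, $Z$ is unitary and $|y|=|1+y|$. Thus $\|N\boldsymbol v\|=\|\boldsymbol v\|$, which forces $N^\top N\boldsymbol v=\boldsymbol v$. Multiplying by $\boldsymbol v^\top$ gives $\Phi_0=(1+y)^2-y^2=(1+\phi)/(1-\phi)$ there. Both sides are rational along the curve, so the identity holds on all of it. □

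### 5.2 The phase of a positive definite problem

Consider any positive definite problem with cone dimensions $r_1,\dots,r_m$, and put
$$\Delta(\boldsymbol z)=\det M_{\boldsymbol s}\prod_i(1+z_i)^{r_i},\qquad \mu_m=\sum_i3^{m-i}=\frac{3^m-1}2.$$
On $\mathbb T^m$ we write $z_i=e^{\mathrm i\theta_i}$, and we take arguments continuous in $\boldsymbol\theta\in\mathbb R^m$.

**Lemma 5.3.** *The following statements hold.*

*(i) $\Delta$ and $\Delta^2\Phi$ are polynomials, of degrees at most $r_i$ and $2r_i$ in $z_i$.*

*(ii) $\Delta$ has no zero on $\mathbb T^m$, and $\Delta\circ\boldsymbol\gamma_\nu$ has exactly $\mu_m$ zeros in $\mathbb D$.*

*(iii) $\operatorname{Re}\Phi\ge0$ on $\mathbb T^m$.*

*(iv) The increments of $\Theta=\sum r_i\theta_i-2\arg\Delta$ along the arcs $\boldsymbol\gamma_\nu(\Gamma_\nu)$ sum to at most $2\pi(r+2mp^{m-1})$.*

*Proof.* Multiply the rows of cone $i$ in $M_{\boldsymbol s}\boldsymbol x=-\boldsymbol q$ by $1+z_i$. Cramer's rule and $\Phi=-\boldsymbol x^\top(M\boldsymbol x+\boldsymbol q)$ give (i).

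Let $S=M_{11}-M_{12}(I+Z)K^{-1}M_{21}$, which is holomorphic near $\overline{\mathbb D}^m$. For $\boldsymbol x=(\boldsymbol t,\boldsymbol u)$ with $\boldsymbol u=-(B+D(\boldsymbol s))^{-1}M_{21}\boldsymbol t$, we have $\boldsymbol t^*S\boldsymbol t=\boldsymbol x^*M\boldsymbol x+\boldsymbol u^*D(\boldsymbol s)\boldsymbol u$. So $S+S^*$ is uniformly positive definite on $\mathbb D^m$, and hence on its closure. Therefore $X=(S-I)(S+I)^{-1}$ satisfies $\|X\|<1$ there. With $Z_0=\operatorname{diag}\boldsymbol z$, taking a Schur complement yields
$$\Delta=\det K\,\det(S+I)\,\det(Z_0+X).\tag{5.2}$$
The first two factors have no zero on $\overline{\mathbb D}^m$. The third has none on $\mathbb T^m$, and along $\boldsymbol\gamma_\nu(\mathbb T)$ it has the same winding number as $\det Z_0$. This proves (ii).

For $\boldsymbol s=\mathrm i\boldsymbol\omega$ with $\boldsymbol\omega$ real, write $\boldsymbol x(\boldsymbol s)=\boldsymbol v+\mathrm i\boldsymbol y$. As $\boldsymbol q$ is real, $M\boldsymbol y=J(\boldsymbol\omega)\boldsymbol v$. Hence $\operatorname{Re}\Phi=2\boldsymbol y^\top J(\boldsymbol\omega)\boldsymbol v=2\boldsymbol y^\top M\boldsymbol y\ge0$. Continuity gives (iii).

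Finally, let $\vartheta=\sum(r_i-1)\theta_i-2\arg\det K$. As a polynomial in $z_i$, $\det K$ has degree at most $r_i-1$ and no zero in $\overline{\mathbb D}$. So $e^{\mathrm i\vartheta}$ is a Blaschke product of degree $r_i-1$ in that variable. Thus $\vartheta$ is nondecreasing in each $\theta_i$. By Lemma 5.1(ii), its increments along the arcs sum to at most $2\pi r$. By (5.2), up to a constant,
$$\Theta=\vartheta-\sum_i\theta_i-2\arg\det(S+I)-2\arg\det(I+Z_0^{-1}X).$$
Both $m\times m$ matrices have their spectra in the open right half-plane, so each of the last two arguments can be kept in $[-m\pi/2,m\pi/2]$. On each arc, $\Theta$ therefore gains at most $4m\pi$ more than $\vartheta$. This proves (iv). □

### 5.3 The lower bound

**Theorem 5.1.** *Let $m\ge2$ and $p=\lfloor\ell/(2\cdot3^m)\rfloor\ge1$. For all sufficiently small $\varepsilon>0$, every monotone reduction of order $\ell$ of the positive definite problem (5.1) has size*
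$$r\ge p^{m-1}(p-3^m-2m).$$
*For fixed $m$, this is $\Omega(\ell^m)$.*

*Proof.* Suppose smaller reductions exist for a sequence $\varepsilon_k\to0$. Pass to a subsequence with fixed cone dimensions. The Taylor coefficients of their functions $\widehat\Phi_k$ of degree below $\ell$ converge to those of $\Phi_0$. This remains true if we add small enough positive multiples of $I$ to their matrices. We may thus assume that Lemma 5.3 applies.

Fix $\nu$, and write $g_k=\widehat\Phi_k\circ\boldsymbol\gamma_\nu$ and $g=(1+f_\nu)/(1-f_\nu)$. We pass to further subsequences as needed.

*Step 1: the Taylor coefficients force convergence on the curve.* By Lemma 5.3, $g_k$ has at most $2\mu_m$ poles in $\mathbb D$, and $\operatorname{Re}g_k\ge0$ on $\mathbb T$. By the argument principle, $g_k+1$ has at most $2\mu_m$ zeros in $\mathbb D$. Let $b_k$ be the Blaschke product with these zeros. Then
$$\sigma_k=b_k\,\frac{g_k-1}{g_k+1}$$
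is holomorphic and bounded by $1$ on $\mathbb D$.

We may assume that $\sigma_k\to\sigma$ and $b_k\to b$ locally uniformly, where $b$ is a Blaschke product of degree at most $2\mu_m$, possibly a unimodular constant. Since $\boldsymbol\gamma_\nu(0)=0$, Lemma 5.2 gives $\sigma=bf_\nu+O(\zeta^\ell)$. But
$$\deg(bf_\nu)\le3^m-1+(2p-1)3^m<\ell.$$
Schur's uniqueness statement yields $\sigma=bf_\nu$. Thus $g_k\to g$ in $\mathbb D$ away from the zeros of $b$.

*Step 2: roots approach the arc.* Let $Q_i$ be the denominator of the $i$th coordinate of $\boldsymbol\gamma_\nu$. Then
$$\mathcal P_k=(\Delta_k\circ\boldsymbol\gamma_\nu)\prod_iQ_i^{r_i}$$
is a polynomial of degree at most $n_0=\sum r_i3^{m-i}$, and $\mathcal P_k^2g_k$ is a polynomial of degree at most $2n_0$. After rescaling, we may assume $\mathcal P_k\to\mathcal P\ne0$. By Step 1, $\mathcal P^2g$ is a polynomial. So $\mathcal P$ vanishes at $p$ distinct points of $\Gamma_\nu$, where $f_\nu=1$.

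By Hurwitz's theorem, $p$ roots of $\mathcal P_k$ approach these points. By Lemma 5.3(ii), at least $p-\mu_m$ of them lie outside $\overline{\mathbb D}$.

*Step 3: count the phase.* Along $\boldsymbol\gamma_\nu(\mathbb T)$, the function $e^{\mathrm i\Theta_k}$ is a constant multiple of $\zeta^{n_0}\overline{\mathcal P_k}/\mathcal P_k$, and hence of
$$\zeta^{\,n_0-\deg\mathcal P_k}\prod_{\mathcal P_k(\lambda)=0}\frac{1-\bar\lambda\zeta}{\zeta-\lambda}.$$
Each of the $\mu_m$ factors with $|\lambda|<1$ loses at most $2\pi$ of argument on $\Gamma_\nu$. All other factors have nondecreasing argument. A factor whose root approaches a point of $\Gamma_\nu$ from outside gains $2\pi-o(1)$. Therefore $\Theta_k$ gains at least $2\pi(p-2\mu_m)-o(1)$ on this arc.

Summing over the $p^{m-1}$ arcs and using Lemma 5.3(iv), we obtain $r\ge p^{m-1}(p-2\mu_m-2m)$. As $2\mu_m<3^m$, this is a contradiction. □

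**Remark 5.1.** The proof uses only the convergence of finitely many Taylor coefficients. We may therefore pad and perturb (5.1) so that it is $\kappa$-regular for some $\kappa$, by Remark 4.1. Hence the constant in Theorem 4.1 cannot be independent of $\kappa$.

The same count applies to interpolation on the polydisc. Define the degree of a rational function in lowest terms as $\sum r_i$, where $r_i$ is the larger of the degrees in $z_i$ of its numerator and denominator.

**Corollary 5.1.** *Let $m$, $\ell$ and $p$ be as in Theorem 5.1. Every rational function $\hat\phi\equiv\phi$ that is holomorphic and bounded by $1$ on $\mathbb D^m$ has degree at least $p^m$.*

*Proof.* Schur's uniqueness statement gives $\hat\phi\circ\boldsymbol\gamma_\nu=f_\nu$. Let $\Delta$ be the denominator of $\hat\phi$ minus its numerator. It has no zero in $\mathbb D^m$, because $|\hat\phi|<1$ there, and $\Delta\circ\boldsymbol\gamma_\nu$ vanishes at $p$ points of $\Gamma_\nu$.

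The polynomial $\Delta((1-\varepsilon)\boldsymbol z)$ has no zero in $\overline{\mathbb D}^m$. As for $\vartheta$ in Lemma 5.3, its phase $\Theta$ is nondecreasing and gains at most $2\pi\sum r_i$ on all the arcs together. By Hurwitz's theorem and Step 3, it gains at least $2\pi p-o(1)$ on each arc as $\varepsilon\to0$. □

## 6 Concluding remarks

For a fixed number $m\ge2$ of cones, Krylov projection has the best size exponent among methods that return a monotone reduction for every positive definite problem. On the $\kappa$-regular problems, with $\kappa\ge3\sqrt m$ fixed, the best exponent is half as large, and it is attained with positive definiteness and hence the GUS property.

Theorem 4.1 is an existence result. Its constant comes from a compactness argument, and we make no claim about the cost of computing the reduction. We do not know whether (4.1) can be dropped when the conditioning is bounded. Theorem 5.1 covers all monotone reductions, but GUS matrices need not be monotone. For GUS reductions of arbitrary positive definite problems, our results place the exponent between $m/2$ and $m$.
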